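# Attainable Errors of Distributed PageRank Algorithms and Runs without Redundant Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip algorithm of Suzuki and Ishii, the estimates approach PageRank from below, whatever the order of the updates. We ask which errors this algorithm can attain, and how long a run can be if it meets a tolerance $\varepsilon$ but would miss it after the loss of any one update. We consider webs of $n$ pages without self-links or dangling pages. The attainable errors contain no infinite increasing sequence, and their closure consists of the errors of the clustering-based scheme with arbitrary groups. If the web is connected and its links are reciprocal, the errors have order type exactly $\omega^{\omega^{n-2}}$, the largest possible on $n$ pages. For such webs with $n\ge5$, the longest run without a redundant update has length $F_{n-2}(\Theta(\log(1/\varepsilon)))$, where $F_j$ is the $j$th level of the Ackermann hierarchy. The lower bound holds for every small $\varepsilon$, and the upper bound holds outside a set of tolerances of density zero at the origin. With five pages, this length is already a tower of exponentials. For other webs, we prove lower bounds in terms of nested strongly connected sets, which need not match the upper bounds.

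## I. Introduction

PageRank [5] ranks web pages by the stationary distribution of a random surfer. The size of the web has motivated algorithms in which each page computes its own value by communicating over hyperlinks [13]. In the scheme of Suzuki and Ishii [15], a selected page passes its residual to the pages it links to, as in the push operation of [2]. They proved that the estimates increase monotonically, and that they converge whenever every page is selected infinitely often. They also introduced a clustering-based version, in which a group of pages performs infinitely many internal updates in one step.

Research on such schemes has concentrated on finding fast update rules and bounding their cost; see, e.g., [3], [4], [7]. Here we consider all orders of updates at once and ask two questions, which we have not found in the literature.

The first is what the set of attainable errors looks like. The second concerns redundancy. Round-robin selection meets a tolerance $\varepsilon$ in $O(n\log(1/\varepsilon))$ updates. A poor order can take arbitrarily long, for instance by lingering in one group, but one expects that most of its updates could then be deleted. How long can a run be if none can be deleted?

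Our answers have three parts. First, the errors are well ordered when listed from the largest down, and the limits of runs are exactly the states produced by group updates. Second, the order type is $\omega^{\omega^{n-2}}$ for a class of webs that includes all connected webs with reciprocal links. Third, for this class with $n\ge5$ and for most small tolerances, the longest run without redundancy grows at level $n-2$ of the Ackermann hierarchy. So does the number of bits needed to separate $\varepsilon$ from the next attainable error below it.

The closest earlier work comes from logic. Erickson, Nivasch, and Xu [9] showed that the fusible numbers, generated by $(x+y+1)/2$, have order type $\varepsilon_0$, and that their gaps shrink according to a fast-growing function. Bufetov, Nivasch, and Pakhomov [6] studied more general monotone rules. They credit Friedman with the observation that Kruskal's theorem makes the resulting sets well ordered. Our qualitative statement rests on the same principle, with Higman's lemma [12] in place of Kruskal's theorem. Our description of limits parallels the known description of subsequence-closed languages by simple regular expressions [1].

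These principles give neither the exact order type nor the length of the runs. Many runs have the same error, so lower bounds for words do not transfer to errors. The upper bounds known for Higman's lemma [14] require an a priori control on the lengths of the words, which is missing here. We address the first difficulty by using group updates to reduce the dynamics to products of scalars. We address the second by comparing a run with successively finer sequences of group updates.

Section II describes the algorithms and expresses their errors through walks. Section III treats the set of errors, and Section IV treats runs without redundancy. Examples and concluding remarks follow in Sections V and VI. Three technical proofs are in the Appendix.

*Notation:* The vector of ones is $\mathbf 1$, the $i$th unit vector is $e_i$, and $\log$ has base 2. Constants may depend on the web and on the teleportation parameter. If $X\subset\mathbb R$ has no infinite strictly increasing sequence, $\operatorname{ot}(X)$ is its order type when listed in decreasing order. For positive integers $s$, let
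$$F_0(s)=s+1,\qquad F_{j+1}(s)=F_j^{(s)}(s),$$
where $(s)$ denotes $s$-fold iteration. Real arguments are rounded down. Thus $F_1(s)=2s$, $F_2(s)=s2^s$, and $F_3(s)$ is a tower of height $\Theta(s)$. Since $F_j(s+1)\ge F_{j-1}(F_j(s))$, constant factors can be absorbed into the argument when $j\ge2$, and so can squaring when $j\ge3$.

## II. Runs and Their Errors

### A. The Update Schemes

Let $\mathcal V$ be a set of $n\ge2$ pages. Throughout, page $j$ has $n_j\ge1$ outgoing links and no link to itself. Fix $m\in(0,1)$ and put $\alpha=1-m$. Let $q_{ij}=\alpha/n_j$ if $j$ links to $i$, and $q_{ij}=0$ otherwise. With $Q=(q_{ij})$, the PageRank vector is $x^*=(I-Q)^{-1}(m/n)\mathbf 1$.

The estimate $x$ and the residual $z$ both start at $(m/n)\mathbf 1$. For a nonempty group $U\subseteq\mathcal V$, let $\bar z$ equal $(I-Q_{UU})^{-1}z_U$ on $U$ and zero elsewhere. The update by $U$ is
$$x\leftarrow x+Q\bar z,\qquad z\leftarrow T_Uz:=z-(I-Q)\bar z. \tag{1}$$
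For a single page, this is the update in Algorithm 2 of [15]. For a larger group, it is the update in Algorithm 4 there.

A *run* is a finite sequence of pages. A *group run* is a finite sequence $w=U_1\cdots U_k$ of groups, and we write $T_w=T_{U_k}\cdots T_{U_1}$. Unlike in [15], the groups need not come from a fixed partition. We regard runs as group runs whose groups are singletons.

The matrix $T_U$ is nonnegative. Moreover, $T_Uz$ is the only vector that vanishes on $U$ and has the form $z-(I-Q)u$ with $u$ supported on $U$. Hence
$$T_UT_b=T_U\quad\text{if all groups of $b$ are subsets of $U$.} \tag{2}$$
The update (1) preserves the identity $x^*-x=Q(I-Q)^{-1}z$. The error after $w$ is therefore
$$\operatorname{err}(w):=\|x^*-x\|_1=\frac{\alpha}{m}\mathbf 1^Tz=\frac{\alpha}{n}\mathbf 1^TT_w\mathbf 1. \tag{3}$$
Our object of study is $E:=\{\operatorname{err}(w): w\text{ is a run}\}$.

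**Example 1.** Take the path $1\leftrightarrow2\leftrightarrow3$ with $m=0.15$. After the updates $1,3$, the whole residual is at page 2 and the error is $0.765$. Put $\lambda=\alpha^2/2$ and $f=\lambda/(1-\lambda)$. The sequence $(2,1)^k,3$ returns the residual to page 2, multiplied by $f+(1-f)\lambda^k$. Hence $E$ contains all products
$$0.765\prod_{t=1}^N\bigl(f+(1-f)\lambda^{k_t}\bigr).$$
Sending $k_1,\dots,k_N$ to infinity one at a time gives an $N$-fold iterated limit, always approached from above. Each of these limits replaces $(2,1)^{k_t}$ with the group $\{1,2\}$.

### B. Reformulation in Terms of Walks

A *walk* $p=(p_1,\dots,p_\ell)$ is a sequence of $\ell\ge1$ pages, each linking to the next. Its weight is
$$\mu(p)=\frac{m\alpha}{n}\prod_{t=1}^{\ell-1}q_{p_{t+1}p_t}\ \ge\ m(\alpha/n)^\ell. \tag{4}$$
The walks with $\ell$ pages have total weight $m\alpha^\ell$.

A group run $U_1\cdots U_k$ *serves* $p$ if $p$ can be cut into $k$ consecutive, possibly empty parts, with the $t$th part inside $U_t$. Since there are no self-links, a run serves exactly the walks that are subsequences of it. A walk is *pending* if it is not served but all its proper prefixes are. The next lemma is an exact form of the walk counting in the proofs of [15].

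**Lemma 1.** After a group run $w$, the number $\alpha z_i$ is the total weight of the pending walks that end at $i$. Moreover, $\operatorname{err}(w)$ is the total weight of the walks that $w$ does not serve.

*Proof:* The first claim holds for the empty run. Suppose that $U$ is appended. A pending walk that ends outside $U$ remains pending. One that ends in $U$ is replaced by its extensions that stay in $U$ until their last page, which lies outside $U$. Every new pending walk arises exactly once in this way. This is the update (1) with $(I-Q_{UU})^{-1}$ expanded as a Neumann series.

Every unserved walk has a unique pending prefix. The extensions of $p$, including $p$ itself, have total weight $\mu(p)/m$. The second claim now follows from (3). ∎

In particular, inserting an update never increases the error. Also, if $v$ serves every walk with at most $L$ pages that $v'$ serves, then
$$\operatorname{err}(v)\le\operatorname{err}(v')+\alpha^{L+1}. \tag{5}$$

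A run *over $U$* uses only pages of $U$. It *has $L$ rounds* if it can be cut into $L$ consecutive pieces, each containing every page of $U$.

**Lemma 2.** Let $w$ be a run over $U$, with $|U|\ge2$. If $w$ has $L$ rounds, then every sequence of at most $L$ pages of $U$ is a subsequence of $w$. Otherwise, $w$ is a concatenation of at most $2L$ runs over proper subsets of $U$.

*Proof:* The first claim is immediate. For the second, repeatedly cut off the shortest prefix containing all of $U$. This can be done at most $L-1$ times, and the remainder misses a page. Each such prefix consists of a run that misses one page, followed by that page. ∎

## III. The Set of Attainable Errors

### A. Limits of Runs

We begin by showing that group updates account for all limits of the gossip algorithm.

**Theorem 1.**

(i) The closure of the set of states $(x,z)$ reached by runs is the set of states reached by group runs.

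(ii) The set $E$ contains no infinite strictly increasing sequence.

*Proof:* (i) Say that runs $w^1,w^2,\dots$ *tend to* a group run $v$ if, for each $L$ and all large $k$, $w^k$ and $v$ serve the same walks with at most $L$ pages. By Lemma 1, the residuals then converge, and hence so do the estimates. This notion is preserved under concatenation.

Runs over $U$ whose number of rounds goes to infinity tend to the single group $U$. Thus every group run is a limit of runs.

Conversely, we show by induction on $|U|$ that every sequence of runs over $U$ has a subsequence tending to a group run. This is clear for $|U|=1$, and also when the number of rounds is unbounded. Otherwise, Lemma 2 cuts the runs into a bounded number of pieces over proper subsets. Pass to a subsequence on which the list of subsets is constant, and apply the induction hypothesis to each position in turn.

(ii) Higman's lemma [12] states that in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. The later run cannot have a larger error. ∎

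By (ii), every $\varepsilon>0$ has a positive *margin*
$$\Gamma(\varepsilon):=\varepsilon-\max\{t\in E:\ t<\varepsilon\}.$$
No run has an error in the interval $(\varepsilon-\Gamma(\varepsilon),\varepsilon)$.

### B. The Order Type

A nonempty set of pages is *strongly connected* if its induced subgraph is. Singletons count as strongly connected. The *height* $h$ of the web is the largest integer for which there is a chain
$$S_0\subsetneq S_1\subsetneq\dots\subsetneq S_h \tag{6}$$
of strongly connected sets. The web contains a cycle, so $1\le h\le n-1$.

We have $h=n-1$ exactly when the pages can be numbered so that each page after the first has a link to an earlier page and a link from an earlier page. This holds for every connected web with reciprocal links. It also holds if every other page is reachable from a home page and links back to it.

**Theorem 2.** For every web as in Section II,
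$$\omega^{\omega^{h-1}}\le\operatorname{ot}(E)\le\omega^{\omega^{n-2}}.$$
In particular, $\operatorname{ot}(E)=\omega^{\omega^{n-2}}$ if $h=n-1$.

All our lower bounds come from the following proposition, which repeats the structure of Example 1 at each level of the chain. It is proved in Appendix A.

**Proposition 1.** Fix a longest chain (6). There are constants $\beta_j>0$ and $f_j\in(0,1)$, $j=1,\dots,h$, with the following property. Define $D_0=\{0\}$ and
$$D_j=\{0\}\cup\Bigl\{\beta_j\prod_{t=1}^N(f_j+\delta_t):\ N\ge1,\ \delta_t\in D_{j-1}\Bigr\}. \tag{7}$$
Then every positive element of $D_h$ is the error of a group run in which some group contains $S_{h-1}$.

For the upper bound, we use standard facts on well partial orders [8]. Let $o(P)$ be the largest order type of a linear extension of $P$. It does not increase on passing to a subset or to an order-preserving image. For disjoint unions and products, it is given by the natural sum and the natural product of ordinals. Finally,
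$$o(P)\le\sup_{u\in P}\bigl(o(\{v\in P:\ u\not\le v\})+1\bigr), \tag{8}$$
because the predecessors of $u$ in a linear extension belong to the set shown.

*Proof of Theorem 2:* For the upper bound, let $P_j$ be the set of words on $j$ letters with no two equal adjacent letters, ordered by the subsequence relation. By (2), every element of $E$ is attained on $P_n$. The error is monotone, so $\operatorname{ot}(E)\le o(P_n)$. We show that $o(P_j)\le\omega^{\omega^{j-2}}$ for $j\ge2$.

For $j=2$, each word contains all shorter ones, so the sets in (8) are finite. Let $j\ge3$, and let $u$ have length $L\ge1$. By Lemma 2, a word that does not contain $u$ is a concatenation of $2L$ possibly empty words, each missing a letter. Such words lie in an order-preserving image of the $2L$th power of a disjoint union of $j$ copies of $P_{j-1}$. The value of $o$ for this power is at most
$$\omega^{\omega^{j-3}\cdot2L}\cdot j^{2L}<\omega^{\omega^{j-2}}.$$
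Now (8) completes the induction.

For the lower bound, we construct sets $X_j\subset D_j$ of positive numbers with infimum zero and order type $\omega^{\omega^{j-1}}$. Take $X_1=\{\beta_1f_1^N:N\ge1\}$. Given $X_j$, write $\xi=\operatorname{ot}(X_j)$ and $f=f_{j+1}$. Since $\xi$ is a power of $\omega$, the set $X_j\cap(0,\eta)$ has type $\xi$ for every $\eta>0$.

We claim that, for all $N\ge1$ and $\eta>0$, the products of $N$ elements of $f+X_j$ include a subset of $(f^N,f^N+\eta)$ of type $\xi^N$. The case $N=1$ was just noted. Let $Y$ be such a set for $N-1$. For $u\in Y$, let $u'$ be the next smaller element of $Y$. The numbers $u'(f+\delta)$, $\delta\in X_j$, that lie in $(fu',fu)$ form a set of type $\xi$. These intervals are disjoint and are ordered in the same way as $Y$. The union of the sets thus has type $\xi\cdot\xi^{N-1}=\xi^N$, which proves the claim.

For each $N$, choose such a set inside $(f^N,f^{N-1})$. Their union, multiplied by $\beta_{j+1}$, is the required $X_{j+1}$. Its type is $\sum_N\xi^N=\xi^\omega=\omega^{\omega^j}$.

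Finally, let $u>u'$ be consecutive elements of $X_h$. By Proposition 1, $u'$ is the error of a group run. Replacing each group by sufficiently many rounds gives a run with error in $[u',u)$. Hence $\operatorname{ot}(E)\ge\operatorname{ot}(X_h)$. ∎

Thus a path and a complete graph on $n$ pages give the same order type, for every $m$. The upper bound uses only monotonicity and $T_U^2=T_U$. It therefore also shows that clustering with a fixed partition into $N\ge2$ groups gives order type at most $\omega^{\omega^{N-2}}$.

## IV. Runs without Redundant Updates

A run is *$\varepsilon$-minimal* if its error is less than $\varepsilon$, while deleting any one update makes the error at least $\varepsilon$. By monotonicity, these are the minimal runs with error below $\varepsilon$ in the subsequence order. By Higman's lemma, there are finitely many. Let $\Lambda(\varepsilon)$ be the largest length among them.

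**Theorem 3.** There are constants $c,C>0$ such that the following statements hold, both for $M(\varepsilon)=\Lambda(\varepsilon)$ and for $M(\varepsilon)=\log(1/\Gamma(\varepsilon))$.

(i) If $h\ge2$, then for all sufficiently small $\varepsilon>0$,
$$M(\varepsilon)\ge F_{h-1}\bigl(c\log(1/\varepsilon)\bigr).$$

(ii) If $n\ge5$, then for all sufficiently small $\varepsilon>0$ outside a set $\mathcal N$,
$$M(\varepsilon)\le F_{n-2}\bigl(C\log(1/\varepsilon)\bigr).$$
The Lebesgue measure of $\mathcal N\cap(0,t)$ is $O(t^a)$ as $t\to0$, for every $a>0$.

(iii) If $n\ge5$, $m$ is rational, and $k$ is sufficiently large, then $M(\varepsilon)\le F_{n-1}(Ck)$ for every rational $\varepsilon\in(0,1)$ with denominator at most $2^k$.

When $h=n-1\ge4$, the bounds (i) and (ii) agree up to the constant in the argument.

### A. The Lower Bound

We first measure how densely the sets (7) lie near zero. For $j\ge1$, call $D\subset[0,\infty)$ *$j$-dense* if there is $c>0$ such that, for every sufficiently small $\sigma>0$, some $\delta\in D$ satisfies
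$$0<\sigma-\delta\le\sigma\,2^{-F_j(c\log(1/\sigma))}. \tag{9}$$
Call $D$ *$0$-dense* if the same holds with the right-hand side replaced by $\kappa\sigma$, for a constant $\kappa<1$.

**Lemma 3.** The set $D_j$ is $(j-1)$-dense for $j=1,\dots,h$.

The proof is in Appendix B. Its idea is that a product of size $\sigma$ can have on the order of $\log(1/\sigma)$ factors, and each factor can correct the approximation left by the previous ones.

*Proof of Theorem 3 (i):* Put $\gamma=2^{-F_{h-1}(c\log(1/\varepsilon))}$. By Lemma 3 and Proposition 1, there is a group run $v$ with
$$0<\varepsilon-\operatorname{err}(v)\le\gamma$$
in which some group contains $S_{h-1}$. Replace each group by enough rounds to keep the error below $\varepsilon$. Then delete updates until an $\varepsilon$-minimal run $w$ remains. Every walk served by $w$ is served by $v$. Hence $\operatorname{err}(v)\le\operatorname{err}(w)<\varepsilon$, and so $\Gamma(\varepsilon)\le\gamma$.

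Let $\ell=\lfloor\log(m/\gamma)/\log(n/\alpha)\rfloor$. Since $h\ge2$, the set $S_{h-1}$ contains a cycle, and hence a walk $p$ with $\ell$ pages. This walk is served by $v$, and $\mu(p)\ge\gamma$ by (4). If $w$ did not serve it, Lemma 1 would give
$$\operatorname{err}(w)\ge\operatorname{err}(v)+\mu(p)\ge\varepsilon,$$
a contradiction. Thus $w$ has at least $\ell$ updates. Since $\ell$ is at least a constant multiple of $\log(1/\gamma)$, decreasing $c$ gives the claim. ∎

The same argument shows that $\Lambda(\varepsilon)\to\infty$ as $\varepsilon$ decreases to any positive element of $D_h$, provided $h\ge2$. These elements accumulate at zero. Some tolerances must therefore be excluded in (ii).

### B. The Upper Bounds

We need a counting lemma of a standard kind; compare [10]. Its proof is in Appendix C.

**Lemma 4.** Let $r\ge2$ and $s\ge3$. Suppose that $\nu^0,\dots,\nu^J\in\mathbb Z_+^r$ decrease strictly in the lexicographic order, and that the entries of $\nu^t$ are at most $s^{3^t}$. Then $s^{3^{J+1}}\le F_{r+1}(3s+3)$.

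*Proof of Theorem 3 (ii) and (iii):* In case (ii), put $k=\lceil\log(1/\varepsilon)\rceil$ and $j_0=3$. In case (iii), put $j_0=2$. In both cases, $\varepsilon\ge2^{-k}$ and $k$ is large.

*Step 1: Separating $\varepsilon$ from errors with short descriptions.* For an integer $s$, let $B_s$ be the set of errors of concatenations of at most $s$ blocks. In case (iii), a block is a single group. In case (ii), it is a single group or a run of at most $2s^2+1$ updates alternating between two pages. We will use the property
$$B_s\cap[\varepsilon-\alpha^{s^2},\varepsilon)=\emptyset\quad\text{for all } s\ge k. \tag{10}$$

In case (ii), let $\mathcal N$ be the set of tolerances for which (10) fails. We have $|B_s|\le(2^n+n^2(2s^2+1))^s$. Thus $\mathcal N\cap[2^{-k},2^{-k+1})$ has measure at most
$$\sum_{s\ge k}\alpha^{s^2}|B_s|\le\alpha^{k^2/2}$$
for large $k$. Summing over $k$ gives the stated bound on $\mathcal N$.

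In case (iii), let $b$ be a common denominator of $\alpha/n$ and the entries of all the matrices $T_U$. By (3), an element of $B_s$ other than $\varepsilon$ differs from $\varepsilon$ by at least $2^{-k}b^{-s-1}$. This exceeds $\alpha^{s^2}$ for all $s\ge k$ when $k$ is large, so (10) holds.

*Step 2: A minimal run cannot imitate a group run too closely.* Let $w$ be $\varepsilon$-minimal. By (2), it has no two equal adjacent pages. Suppose that $w$ is cut into at most $s$ nonempty pieces, where $s\ge k$, and put $L=s^2$. Call a piece *large* if it involves at least $j_0$ pages. Call it *long* if it involves at least two pages and has $L+1$ rounds over its own set of pages. We claim:

$$\text{if every large piece is long, then no piece is long.} \tag{11}$$

Suppose that every large piece is long, and that a long piece exists. Replace each long piece by the group of its pages, obtaining a group run $v$. Every remaining piece is a single update or, in case (ii), an alternating run of length at most $2L+1$. Hence $\operatorname{err}(v)\in B_s$. Also $\operatorname{err}(v)\le\operatorname{err}(w)<\varepsilon$, so (10) gives $\operatorname{err}(v)<\varepsilon-\alpha^L$.

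Delete the first update of one long piece of $w$. Each of the long pieces still has $L$ rounds. By Lemma 2, the resulting run serves every walk with at most $L$ pages that $v$ serves. By (5), its error is below $\varepsilon$. This contradicts minimality and proves (11).

*Step 3: Refining the pieces.* Let $L_0$ be the least positive integer with $\alpha^{L_0+1}<2^{-k}$. The run $w$ cannot have $L_0+1$ rounds over $\mathcal V$. Otherwise, after deleting its first update, the error would be at most $\alpha^{L_0+1}<\varepsilon$. By Lemma 2, we can thus cut $w$ into at most $s_0=C_0k$ pieces, each missing a page, where $C_0\ge3$ is an integer constant.

Suppose that there are at most $s_t$ pieces, and that one of them is large. By (11) with $s=s_t$, some large piece is not long. Lemma 2 cuts it into at most $2(s_t^2+1)$ pieces, each involving fewer pages. The total number of pieces is then at most $s_{t+1}:=s_t^3$.

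Let $\nu_j$ count the pieces involving exactly $j$ pages. Each refinement strictly decreases the vector $(\nu_{n-1},\dots,\nu_{j_0})$ in the lexicographic order. Its dimension is $r=n-j_0\ge2$. The process therefore stops at some step $J$ with no large piece, and Lemma 4 gives $s_J^3\le F_{r+1}(3s_0+3)$.

By (11), no piece is long at this point. The length of $w$ is thus at most
$$s_J(2s_J^2+1)\le3F_{r+1}(3C_0k+3).$$
Since $r+1$ equals $n-2$ in case (ii) and $n-1$ in case (iii), this proves the bounds on $\Lambda$.

Finally, the largest error below $\varepsilon$ is attained by an $\varepsilon$-minimal run. It belongs to $B_s$ for $s=\max\{k,\Lambda(\varepsilon)\}$. Hence (10) gives $\log(1/\Gamma(\varepsilon))\le s^2\log(1/\alpha)$, and the bounds on the margin follow by increasing $C$. ∎

### C. Stopping without Observing the States

Consider a monitor that sees only which page is selected at each step and must decide whether the error is below $\varepsilon$.

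**Corollary 1.** For every $\varepsilon>0$, a deterministic finite automaton can make this decision exactly for all runs. Any such automaton has more than $\Lambda(\varepsilon)$ states.

*Proof:* The error is below $\varepsilon$ exactly when one of the finitely many $\varepsilon$-minimal runs has occurred as a subsequence. As in [11], it suffices to record the longest matched prefix of each of them. If two prefixes of an $\varepsilon$-minimal run led to the same state, the updates between them could be deleted, contradicting minimality. ∎

Under i.i.d. page selection, the time at which the tolerance is met is consequently the absorption time of a finite Markov chain.

## V. Examples

### A. Webs with Reciprocal Links

Connected webs with reciprocal links on 2, 3, 4, and 5 pages have order types $\omega$, $\omega^\omega$, $\omega^{\omega^2}$, and $\omega^{\omega^3}$, respectively. On four pages, Theorem 3 (i) gives minimal runs whose length is at least a fixed power of $1/\varepsilon$, for all small $\varepsilon$. On five pages, their length is at least a tower whose height is proportional to $\log(1/\varepsilon)$. Round-robin selection needs only $O(\log(1/\varepsilon))$ updates on the same webs.

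Every primitive recursive function is eventually dominated by some $F_j$. Thus, even on paths with $m=0.15$, no primitive recursive function of $n$ and $k$ bounds $\Lambda(2^{-k})$.

### B. A Directed Web with Seven Pages

Consider the links
$$1\to2,3;\quad 2\to1,4;\quad 3\to1,2;\quad 4\to1,2,5;\quad 5\to1;\quad 6\to5;\quad 7\to5.$$
With $m=0.15$, this web has the PageRank vector reported in Example 1 of [15]. The sets $\{1,\dots,j\}$, $1\le j\le5$, are strongly connected, and pages 6 and 7 lie on no cycle. Hence $h=4$. The errors have order type at least $\omega^{\omega^3}$, and for every small $\varepsilon$ there is a run of at least $F_3(c\log(1/\varepsilon))$ updates, none of which can be deleted.

These statements concern worst-case orders of updates. They are consistent with the exponential convergence in the mean proved in [15] for random selection.

## VI. Conclusion

We have described the errors attainable by the gossip algorithm of [15] and identified its limiting states with those of group updates. For webs of height $n-1$, we have determined the order type. For such webs with $n\ge5$, we have also determined the growth of the longest run without redundancy, outside a thin set of tolerances.

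Two gaps remain. When $h<n-1$, our upper and lower bounds differ. For rational $m$ and specific tolerances such as $2^{-k}$, they differ by one level of the hierarchy even when $h=n-1$.

## Appendix

### A. Proof of Proposition 1

Let $S$ be strongly connected. For a group run $b$ whose groups are subsets of $S$, let $T_b^S$ be the $S\times S$ block of $T_b$. Such updates fix all vectors supported outside $S$, so these blocks multiply as the full matrices do.

Call a pair $y,d\in\mathbb R^S$ *admissible* if $y$ is nonnegative and nonzero and $d$ is positive. Let $D(S;y,d)$ be the set of all numbers $d^TT_b^Sy$. It contains zero, as is seen by taking $b=S$.

*Claim.* Let $U\subsetneq S$ be strongly connected, and let $(y,d)$ be admissible for $S$. There are $\beta>0$, $f\in(0,1)$, and an admissible pair $(y',d')$ for $U$ such that
$$\beta\prod_{t=1}^N(f+\delta_t)\in D(S;y,d)$$
for all $N\ge1$ and all $\delta_t\in D(U;y',d')$. Each such number is realized by a group run whose first group contains $U$.

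To prove the claim, restrict all vectors and matrices to $S$. Choose a page $a\in S\setminus U$ that receives a link from $U$, and put
$$W=S\setminus U,\qquad K=S\setminus\{a\}.$$
The update by $K$ leaves a residual only at $a$, so $T_Kz=(g^Tz)e_a$ for some vector $g$. Here $g_a=1$. For $i\ne a$, $g_i$ is the sum of the products of the entries of $Q$ along walks in $S$ from $i$ to their first visit to $a$. Thus $0<g_i\le1$, and considering the first link of a walk gives
$$g^T(I-Q)=(1-\theta)e_a^T,\qquad \theta:=g^TQe_a\le\alpha.$$

By (1), an update therefore decreases $g^Tz$ by $(1-\theta)\bar z_a$. It follows that $g^TT_U=g^T$. It also follows that the vector $\tilde g$ defined by $\tilde g^T=g^TT_W$ satisfies
$$0\le\tilde g\le g,\qquad \tilde g_a<g_a=1,\qquad \tilde g_i=g_i\ \text{ for } i\in U. \tag{12}$$

Let $y'=T_We_a$. It is supported on $U$, and it is nonzero because $S$ is strongly connected. If the groups of $b$ are subsets of $U$, the group run $W\,b\,W\,K$ maps $e_a$ to $\varphi(b)e_a$, where $\varphi(b)=\tilde g^TT_by'$. By (2),
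$$\varphi(b)=f+\tilde g^T(I-T_U)T_by',\qquad f:=\tilde g^TT_Uy'.$$

The row vector $\tilde g^T(I-T_U)$ vanishes outside $U$. Denote its restriction to $U$ by $d'^T$. For $i\in U$, we have $(T_Ue_i)_a>0$, because $U$ is strongly connected and links to $a$. Using (12) and $g^TT_U=g^T$, we obtain
$$d'_i=(g-\tilde g)^TT_Ue_i\ge(1-\tilde g_a)(T_Ue_i)_a>0.$$
Thus $(y',d')$ is admissible for $U$, and $\varphi(b)=f+d'^TT_b^Uy'$. Moreover, $\tilde g_a=g^Ty'>0$, so
$$0<\tilde g_a(T_Uy')_a\le f\le g^TT_Uy'=\tilde g_a<1.$$

The group run
$$K\,(Wb_1WK)\cdots(Wb_NWK)$$
realizes the value $d_a(g^Ty)\prod_t\varphi(b_t)$. The claim follows with $\beta=d_ag^Ty$.

Now let $S=S_h$ and $R=\mathcal V\setminus S$. Since the chain (6) is longest, $S$ is a strongly connected component. Consider $R\,b\,R$, where the groups of $b$ are subsets of $S$, omitting $R$ if it is empty.

After the first update by $R$, the residual is a positive vector $y$ on $S$ and vanishes elsewhere. During $b$, residual leaves $S$ only for pages from which $S$ cannot be reached. The second update by $R$ removes that residual and changes nothing on $S$. By (3),
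$$\operatorname{err}(R\,b\,R)=\frac{\alpha}{m}\mathbf 1^TT_b^Sy.$$

Start from the pair $(y_h,d_h)=(y,(\alpha/m)\mathbf 1)$ and apply the claim to $S_{j-1}\subsetneq S_j$ for $j=h,\dots,1$. This defines $\beta_j$, $f_j$, and $(y_{j-1},d_{j-1})$. Induction on $j$ gives $D_j\subseteq D(S_j;y_j,d_j)$. The last sentence of the claim, applied at $j=h$, supplies a group containing $S_{h-1}$. ∎

### B. Proof of Lemma 3

The set $D_1$ contains a geometric sequence with ratio $f_1$, so it is $0$-dense. We assume that $D_{j+1}$ is $j$-dense and show that $D_{j+2}$ is $(j+1)$-dense. Write $\beta=\beta_{j+2}$ and $f=f_{j+2}$, and put
$$\psi(\delta)=\ln(1+\delta/f),\qquad \Delta=\psi(D_{j+1}).$$
By concavity, $\psi(\delta)/\psi(\sigma)\ge\delta/\sigma$ for $0\le\delta<\sigma$. Also, $\psi(\sigma)$ is asymptotic to $\sigma/f$ as $\sigma\to0$. Hence $\Delta$ is $j$-dense, and it contains zero.

A *step* replaces a small $\tau>0$ by the positive number $\tau-\lambda$, where $\lambda\in\Delta$ is supplied by the definition of density. There are positive integers $\rho$ and $s_0$ such that, for every integer $s\ge s_0$,
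$$\text{$\rho$ steps take any $\tau\in(0,2^{-s}]$ into $(0,2^{-F_j(s)}]$.} \tag{13}$$
Indeed, for $j=0$ it suffices that $\kappa^\rho\le1/2$. For $j\ge1$, one step raises the exponent $s$ to at least $s+F_j(cs)$, by (9). If $j=1$, this is at least $(1+c)s$ for large $s$, so a fixed number of steps doubles $s$. If $j\ge2$, it is at least $s/c$ for large $s$, and a second step raises it to at least $F_j(s)$.

Given a small $\sigma$, choose $N$ with $\beta f^N<\sigma\le\beta f^{N-1}$. Then $N$ is at least a constant multiple of $\log(1/\sigma)$, and
$$\tau:=\ln\frac{\sigma}{\beta f^N}\in\bigl(0,\ln(1/f)\bigr].$$
Fix, independently of $\sigma$, a positive $\lambda_0\in\Delta$ with $\lambda_0\le2^{-s_0}$. Subtract $\lambda_0$ from $\tau$ as long as the result remains positive. This takes at most $N_0=\lceil\ln(1/f)/\lambda_0\rceil$ subtractions and leaves a number in $(0,2^{-s_0}]$.

Next, apply (13) $2H$ times, where $H=\lfloor(N-N_0)/(2\rho)\rfloor$. Since $F_j(s)\ge s+1$, we have
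$$F_j^{(2H)}(s_0)\ge F_j^{(H)}(H)=F_{j+1}(H).$$
The remainder $\tau'$ thus satisfies $0<\tau'\le2^{-F_{j+1}(H)}$.

We have subtracted at most $N$ elements of $\Delta$. Pad them with zeros and write them as $\psi(\delta_1),\dots,\psi(\delta_N)$. Then
$$\beta\prod_{t=1}^N(f+\delta_t)=\sigma\exp(-\tau')$$
belongs to $D_{j+2}$. It lies strictly below $\sigma$, at a distance of at most $\sigma\tau'$. Since $H$ is at least a constant multiple of $\log(1/\sigma)$, this proves (9) at level $j+1$. ∎

### C. Proof of Lemma 4

For $r\ge0$, let $\Psi_r(s)$ be the supremum of $s^{3^{J+1}}$ over the sequences in the statement. It is nondecreasing in $s$, and $\Psi_0(s)=s^3$.

Let $r\ge1$. The first coordinate never increases, so it divides the sequence into at most $s+1$ stretches on which it is constant. If the bound on the entries is $u$ at the start of a stretch, it is at most $\Psi_{r-1}(u)$ one step after the end of that stretch. Hence
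$$\Psi_r(s)\le\Psi_{r-1}^{(s+1)}(s).$$
In particular, for $s\ge3$,
$$\Psi_1(s)\le s^{3^{s+1}}\le 2^{2^{s2^s}}\le F_2^{(3)}(s).$$
If $r\ge2$ and $\Psi_{r-1}(s)\le F_r^{(3)}(s)$ for all $s\ge3$, then
$$\Psi_r(s)\le F_r^{(3s+3)}(s)\le F_{r+1}(3s+3)\le F_{r+1}^{(3)}(s),$$
where the last inequality uses $3s+3\le F_{r+1}(s)$. Induction on $r$ completes the proof. ∎
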